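\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lam}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\til}{\tilde}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\supp}{supp}
\def\inpro#1{\langle#1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{result}{Result}
\newtheorem{df}{Definition}

\begin{document}

\title{\large\textbf{Depth Destroys Translation Invariance\\ in Scattering Networks with Max-pooling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated max-pooling is often expected to make a convolutional network translation invariant. Ki and Hur proved a theorem of this kind for their scattering-maxp network, for translations that move the pooling grid together with the input. In practice the grid does not move.

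We show that the opposite conclusion holds when the grid is fixed. The input is a stationary random texture in any dimension, the wavelet is any smooth compactly supported one, and successive scales along the path are separated by a sufficiently large constant factor. At depth $m$, the outputs for an input and for its translate by a sub-cell vector $c$ have correlation at most $1/(1+b\,2^m|c|^2)$, where $b>0$ does not depend on the depth or on the low-pass window. The two outputs become independent, however small $c\neq0$ is. As a consequence, deep outputs are asymptotically uncorrelated with every function of the input that is stable under small translations.
\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) alternate convolutions, nonlinearities and pooling. A standard reason given for this design is that each pooling step forgets a little about position, so that deep features do not notice small translations.

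The scattering network of Mallat \cite{GIS} is a model in which this idea can be examined rigorously. It has no pooling between layers, and it becomes invariant as its low-pass window grows. Wiatowski and B\"olcskei \cite{MT} obtained invariance from depth instead, for pooling operators that commute with translations. Max-pooling on a grid commutes only with translations of that grid to itself (see also \cite{Discrete}). Ki and Hur \cite{KH} introduced a continuous max-pooling and the scattering-maxp network, and proved that the translation error decays exponentially in the depth if the grid is translated with the input.

This leaves open what happens when only the input moves. For a single layer with Gabor-like filters, Leterme et al.\ \cite{Leterme} give conditions for approximate invariance. For deep trained networks, experiments show that a one-pixel shift can change the prediction \cite{AW,Zhang}, and that this happens more often at greater depth \cite{AW}.

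In this paper, we answer the question for random textures and paths with separated scales. Max-pooling on a fixed grid always makes an aliasing error. Each later layer at least doubles the relative variance of this error while it is small, and in the end the two outputs are independent. Thus the range of tolerated translations, which grows exponentially with the depth in \cite{KH}, shrinks exponentially when the grid is fixed.

The proof draws on several earlier ideas. Gaussian limits of scattering coefficients at widely separated scales and fixed depth appear in \cite{BMBM,LSW}. Iterating a map on correlations comes from the theory of infinitely wide random networks \cite{Poole}, where normalizing the features is known to cause instability \cite{Yang}. Tsirelson and Vershik \cite{TV} built black noise by alternating averages and nonlinear maps. Jonasson, Steif and Zetterqvist \cite{JSZ} proved that random sign networks and strided majority networks are sensitive to independent bit flips. Our setting differs in two ways. The perturbation is a deterministic translation, so its effect must be extracted from the geometry of max-pooling. Also, the filters are fixed and the ratio of scales need not grow with the depth. Hence the error of the Gaussian approximation does not tend to zero, and it can be far larger than the quantities we estimate. Most of the work consists in making this error a relative one.

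We use the following notation. Let $Q:=[0,1]^d$ and $L_cf:=f(\cdot-c)$, and let $\chi_E$ be the indicator of $E$. We write $W$ for real Gaussian white noise on $\real^d$, $W'$ for an independent copy, and $W_\rho:=\rho W+\sqrt{1-\rho^2}\,W'$. For a random element $z$ of a normed space, $\|z\|_p:=(\E\|z\|^p)^{1/p}$. For the Cameron--Martin theorem, supports of Gaussian measures and Wiener chaos, we refer to \cite{Bog,NP}.

\section{Scattering-maxp Network and Random Inputs}
\subsection{Scattering-maxp Network on a Fixed Grid}

Let $\psi\in C_c^{d+2}(\real^d)$ be a nonzero real or complex wavelet with $\int\psi=0$, let $\phi\in C_c^{d+2}(\real^d)$ be real and nonzero, and let $G\subset O(d)$ be a finite group. For $\lam=(j,r)$ with $j>-J$ and $r\in G$, put
\[ \psi_\lam(x):=2^{dj}\psi(2^jr^{-1}x),\qquad \phi_{2^J}(x):=2^{-dJ}\phi(2^{-J}x). \]
We use the \textbf{continuous max-pooling} of \cite{KH}, with the unit cubes as cells and with a pooling factor $S\in\{2,4,8,\dots\}$:
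\[ \mathrm{P}(g)(x):=\sum_{n\in\integer^d}\|g\chi_{n+Q}\|_\infty\,\chi_{n+Q}(Sx). \]
For a path $p=(\lam_1,\dots,\lam_m)$, the \textbf{scattering-maxp network} computes
\[ \til U[\lam]f:=\mathrm{P}(|\psi_\lam*f|),\qquad \til U[p]:=\til U[\lam_m]\cdots\til U[\lam_1],\qquad \til S_J[p]f:=\phi_{2^J}*\til U[p]f. \]
In \cite{KH} the input lives on a bounded rectangle, called a plate. Each of our output values depends on a bounded part of the input, so we may work on $\real^d$.

\subsection{Textures and Separated Paths}

\begin{df}
A \textbf{texture} is a random input $f=f_0+\nu W$, where $\nu>0$ and $f_0$ is a uniformly bounded real random function, independent of $W$, such that\\
$(a)$ the law of $f_0$ is invariant under all translations,\\
$(b)$ for some i.i.d.\ random elements $(\alpha_n)_{n\in\integer^d}$ and some $R_0$, the restriction $f_0(n+\cdot)|_Q$ is a fixed measurable function of $(\alpha_{n+k})_{|k|_\infty\le R_0}$.
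\end{df}

For example, $f_0$ can be zero, or the indicator of a union of bounded shapes placed at the points of a Poisson process. The noise level $\nu$ can be arbitrarily small.

\begin{df}
Let $p=(\lam_1,\dots,\lam_m)$ with $\lam_k=(j_k,r_k)$ and $-J<j_k\le0$, and put $j_{m+1}:=-J$. We call $p$ \textbf{$N_0$-separated} if
\[ N_k:=S\,2^{j_k-j_{k+1}}\ge N_0,\qquad k=1,\dots,m. \]
\end{df}

The number $N_k$ is the ratio of the scales of two successive filters, measured on the input. If $S\ge2^JN_0$, every path with $-J<j_k\le0$ is $N_0$-separated. If $S=2$, there are separated paths of any given length once $J$ is large. The bound $j_k\le0$ can be replaced by any fixed upper bound by rescaling $\psi$.

\section{Loss of Translation Invariance in Scattering-maxp Network}

We first recall the known result, for comparison. Here $T_c$ translates both the function and its plate, and hence the pooling cells. We refer to \cite{KH} for the conditions on the filters and on $S$, which we do not use.

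\begin{result}[{\cite[Theorem 1]{KH}}]\label{result:KH}
For a bounded input $f$ on a plate $D$ with $0\in D+c$, the sum of $\|\til S_J[p]f-\til S_J[p]T_cf\|_{L^2}^2$ over the paths $p$ of length $m$ tends to $0$ as $m\to\infty$.
\end{result}

The proof there gives the rate $|c|^2S^{-2m}$. We now replace $T_c$ by $L_c$. For a texture $f$, we write $O_c(x)$ for the output $\til S_J[p]L_cf(x)$, standardized to have mean $0$ and variance $1$. The standardization does not depend on $c$.

\begin{thm}\label{thm:main}
Fix $\psi,\phi,G$, a texture $f$, an index $\lam_1$, and a compact set $\cC\subset\real^d$ containing no nonzero point of $\integer^d$. There are $N_0,b,C>0$ such that the following holds for all $S,J,m$, all $N_0$-separated paths $p$ of length $m$ starting with $\lam_1$, and all $c\in\cC$.

$(a)$ For every $x\in\real^d$, the output has positive variance, and
\[ \bigl|\Corr\bigl(\til S_J[p]f(x),\,\til S_J[p]L_cf(x)\bigr)\bigr|\le\frac1{1+b\,2^m|c|^2}. \]
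This correlation is also at least $1-C^m|c|^2$.

$(b)$ Let $x_1,\dots,x_l\in\real^d$ and $\mathbf O_c:=(O_c(x_1),\dots,O_c(x_l))$. If $g_1,g_2\in C^2(\real^l)$ have first and second partial derivatives bounded by $1$, then
\[ \bigl|\Cov\bigl(g_1(\mathbf O_0),g_2(\mathbf O_c)\bigr)\bigr|\le\frac{C_l}{1+2^m|c|^2}, \]
where $C_l$ depends only on $l$ and the fixed data.
\end{thm}

The proof is given in Section~\ref{section:proof}. By $(a)$, a small translation $c$ decorrelates the output at a depth of order exactly $\log(1/|c|)$. By $(b)$, the two outputs become independent. The bounds are uniform in $J$, so a larger window does not help. For fixed $J$ and large $S$, they hold for all paths with $-J<j_k\le0$. Summing over these paths of length $m$, we get
\[ \lim_{m\to\infty}\frac{\sum_p\E|\til S_J[p]f(x)-\til S_J[p]L_cf(x)|^2}{\sum_p\Var\til S_J[p]f(x)}=2,\qquad c\in\cC\setminus\{0\}, \]
which is the value for two independent inputs.

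It follows that a smooth classifier applied to $\mathbf O_0$ cannot predict any label that is stable under translations.

\begin{cor}\label{cor:label}
Take $\cC=[-\frac12,\frac12]^d$ and $0<r\le\frac14$. Let $\mathcal L(f)$ be any real function of the input with variance $1$ such that $\|\mathcal L(f)-\mathcal L(L_cf)\|_2\le\eta$ for $|c|_\infty\le r$. Then, with $g_1$ as above,
\[ |\Cov(\mathcal L(f),g_1(\mathbf O_0))|\le C_l\bigl(\eta+(2^mr^2)^{-1/4}\bigr). \]
\end{cor}
\begin{proof}
By stationarity, the covariance equals $\Cov(\mathcal L(L_cf),g_1(\mathbf O_c))$ for every $c$. So it is within $C_l\eta$ of $\Cov(\mathcal L(f),\bar g)$, where $\bar g$ is the average of $g_1(\mathbf O_c)$ over $[-r,r]^d$. By stationarity and $(b)$, $\Var\bar g$ is at most the average of $C_l/(1+2^m|c-c'|^2)$ over $c,c'\in[-r,r]^d$. Integrating in one coordinate bounds this by a constant times $2^{-m/2}r^{-1}$. Now apply the Cauchy--Schwarz inequality.
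\end{proof}

Note that Theorem~\ref{thm:main} does not contradict Result~\ref{result:KH}. With $T_c$, the output is merely translated by $c/S^m$, so no aliasing occurs. Note also that the mean of the output is exactly invariant. The mean depends only on the law of the texture, and the theorem concerns the part of the output that depends on the individual image. Finally, the proof uses the first filter only as a nonzero element of $C_c^{d+2}$. So it also applies to the smooth inputs $\beta*f$, for any nonzero real $\beta\in C_c^\infty$.

\section{Proof of Theorem~\ref{thm:main}}\label{section:proof}
\subsection{Fields and Maxima}

Let $\om=(\om_n)_{n\in\integer^d}$ be i.i.d.\ random elements of some measurable space, and let $R\ge1$ be an integer, fixed in Subsection~\ref{section:end}. A \textbf{field} is a real random function $X$ such that $X(n+\cdot)|_Q\in L^1(Q)$ is a fixed, everywhere defined, measurable function of $(\om_{n+k})_{|k|_\infty\le R}$. It is \textbf{centered} if $\E X(y)=0$ for a.e.\ $y$. For fields built on the same $\om$, we put
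\[ \bar X_n:=\int_{n+Q}X,\qquad |X|_4:=\Bigl\|\int_Q|X|\Bigr\|_4,\qquad \inpro{X,Y}:=\sum_n\Cov(\bar X_0,\bar Y_n), \]
and $\sigma(X):=\inpro{X,X}^{1/2}$. Only $|n|_\infty\le2R$ contributes to the sum, and $\inpro{X,Y}$ is the limit of $M^{-d}\Cov(\int_{MQ}X,\int_{MQ}Y)$ as $M\to\infty$.

Let $\mathcal H:=\{1,\frac12,\frac14,\dots\}\cup\{0\}$. For $h\in\mathcal H\setminus\{0\}$, let $M_hz(y)$ be the maximum of $|z|$ over the cell of the grid $h\integer^d$ containing $y$. Put $M_0z:=|z|$ and
\[ F_n^h(z):=\int_{n+Q}M_hz. \]
This is a seminorm in $z$, it is $1$-Lipschitz for the sup norm, and it is jointly continuous in $(h,z)$.

Let $Z=\theta*f$, where $0\neq\theta\in C_c^{d+2}$ and $f$ is a texture. For a cube $I$, the number $\max_I|Z|$ is the maximum of $f(q)$ over the compact set of functions
\[ q=\mathrm{Re}\bigl(\bar u\,\theta(x-\cdot)\bigr),\qquad x\in I,\quad|u|=1. \]
The maximizing function $q_I$ is almost surely unique. For $f=W$ this follows from \cite[Lemma 2.6]{KP}: a continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer. The general case follows because, given $f_0$, the law of $f$ on a bounded set is equivalent to that of $\nu W$.

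Let $f'$ be a real distribution of order at most $d+1$, such as $W'$ or a derivative of $f$. If $z_i\to Z$ and $w_i\to\theta*f'$ locally uniformly, and $0<\delta_i\to0$, then
\begin{equation}\label{eq:derivative}
\frac{\max_I|z_i+\delta_iw_i|-\max_I|z_i|}{\delta_i}\longrightarrow f'(q_I).
\end{equation}
Indeed, the quotient lies between the values of $\mathrm{Re}(\bar uw_i(x))$ at maximizing pairs $(x,u)$ for $z_i$ and for $z_i+\delta_iw_i$, and every limit point of such pairs is maximizing for $Z$. The same argument applies to cubes shrinking to a point $y$ with $Z(y)\ne0$, with limit $f'(q_{\{y\}})$.

\begin{lem}\label{lem:rigid}
Let $\Xi_n(z)=\Xi_0(z(\cdot+n))$, where $\Xi_0$ is a Borel function of the restriction of $z\in C^1$ to a fixed cube, and $\Xi_0(Z)\in L^2$. Suppose that $\sum_n\Cov(\Xi_0(Z),\Xi_n(Z))=0$. Let $z=\theta*g_0$ and $w=\theta*g$, where $g_0,g$ are real and bounded and $g$ has compact support. If the $\Xi_n$ whose cubes meet $\supp w$ are $C^1$-continuous at $z$ and at $z+w$, then
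\[ \sum_n\bigl(\Xi_n(z+w)-\Xi_n(z)\bigr)=0. \]
\end{lem}
\begin{proof}
Let $E$ be a cube containing $\supp g$, and let $T$ be the sum of the finitely many $\Xi_n(Z)$ that involve $W|_E$. Well inside $MQ$ we can place at least $bM^d$ integer translates of $E$, so far apart that no $\Xi_n(Z)$ involves two of them. Given $f_0$ and the noise outside these translates, $\sum_{n\in MQ}\Xi_n(Z)$ is a sum of independent terms. Its variance is therefore at least $bM^d\,\E\Var(T\mid f_0,W|_{E^c})$. By assumption this variance is $o(M^d)$, so $T$ is almost surely a function of $f_0$ and $W|_{E^c}$.

By the Cameron--Martin theorem, $T$ is almost surely unchanged when $g/\nu$ is added to $W$. Thus the claimed identity holds almost surely with $Z$ in place of $z$. On every compact set, $z$ lies in the $C^1$-support of the law of $Z$, and continuity finishes the proof.
\end{proof}

\subsection{Aliasing in the First Layer}

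The next lemma says that the error made by max-pooling does not cancel when it is summed over the cells, whatever the filter is.

\begin{lem}\label{lem:first}
Let $u^c:=M_1(L_cZ)$. Then $\sigma(u^0)>0$. There are $b,C>0$ and $\rho_*\in[\frac12,1)$ such that $\rho(c):=\inpro{u^0,u^c}/\sigma(u^0)^2$ satisfies
\[ \rho(c)\ge-\rho_*,\qquad|\rho(c)|\le1-b|c|^2,\qquad|u^0-u^c|_4\le C|c|,\qquad c\in\cC. \]
\end{lem}
\begin{proof}
The last bound follows from $|Z(x-c)-Z(x)|\le|c|\sup|\nabla Z|$, with the supremum taken over a fixed compact set. For a unit vector $v$, let $\Xi_n^v(z):=\mathrm{Re}(\bar u\,v\cdot\nabla z(x))$, where $(x,u)$ is a measurably chosen maximizing pair on $n+Q$. If $c\to0$ and $c/|c|\to v$, then $(\bar u_n^0-\bar u_n^c)/|c|\to\Xi_n^v(Z)$ in $L^2$, by \eqref{eq:derivative} and dominated convergence. Also $\sigma(u^c)=\sigma(u^0)$, and $\inpro{u^0,u^c}$ is continuous in $c$. By compactness, it suffices to show that
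\begin{equation}\label{eq:three}
\sigma(u^0)>0,\qquad\sigma(u^0\pm u^c)>0,\qquad\sum_n\Cov(\Xi_0^v(Z),\Xi_n^v(Z))\neq0
\end{equation}
for every $c\notin\integer^d$ and every unit vector $v$.

We test Lemma~\ref{lem:rigid} on a slow plane wave. Since $\hat\theta$ is analytic and nonzero, there are arbitrarily small $\xi$ with
\[ \hat\theta(\pm\xi)\neq0,\qquad\xi\cdot v\ne0,\qquad\xi\cdot n\ne0\ \ (0\ne n\in\integer^d),\qquad\xi\cdot(n-c)\ne0\ \ (n\in\integer^d). \]
Let $x_0$ be the center of $Q$, and let $z_0$ be the convolution of $\theta$ with $\cos(\xi\cdot y+\gamma)$. For a suitable phase $\gamma$,
\[ |z_0(x)|=H(\xi\cdot(x-x_0)),\qquad H(s)=\sqrt{a_1-a_2\cos2s},\qquad a_1\ge a_2>0. \]
The function $H$ is even, and $H'>0$ on $(0,\pi/2)$. Let $g(y):=-\sin(\xi\cdot y+\gamma)\chi_{Q-\supp\theta}(y)$ and $w:=\theta*g$. Then $w=\partial_\gamma z_0$ on $Q$, and $\supp w$ lies in a bounded set independent of $\xi$. Take $\xi$ so small that $|\xi\cdot(x-x_0)|<\pi/2$ on all cells $n+Q$ and $n-c+Q$ meeting this set.

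On each of these cells other than $Q$, the function $|z_0|$ is maximal at exactly one vertex. On $Q$ it is maximal at exactly two opposite vertices $x_\pm$, where $\xi\cdot(x_\pm-x_0)=\pm s_0$ with $s_0>0$. At all these vertices, every partial derivative of $|z_0|$ is nonzero. Put $z_t:=z_0+tw$. For small $t$, the function $|z_t|$ keeps the same unique maximum point on each of the cells other than $Q$. On $Q$, its maximum is attained in $\{x_+,x_-\}$, and
\[ |z_t(x_\pm)|=H(s_0)\pm tH'(s_0)+o(t). \]

It follows that $t\mapsto\max_Q|z_t|$ has a corner at $0$, while the maxima over all other cells of both grids are differentiable there. So the sum in Lemma~\ref{lem:rigid}, with $tw$ in place of $w$, cannot vanish for all $t$ in the first two cases of \eqref{eq:three}. In the third case, the relevant $\Xi_n^v$ are continuous at $z_{\pm t}$ for small $t>0$, because the maximum points are unique. As $t\downarrow0$,
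\[ \sum_n\bigl(\Xi_n^v(z_t)-\Xi_n^v(z_{-t})\bigr)\longrightarrow2(\xi\cdot v)H'(s_0)\neq0. \]
Lemma~\ref{lem:rigid} now gives \eqref{eq:three}.
\end{proof}

\subsection{One Layer and Its Gaussian Limit}

From now on, $\theta$ is one of the finitely many functions $\psi\circ r^{-1}$ and $\phi$. Assume that their supports lie in $[-R+2,R-2]^d$. Let $B:=[-R,R+1]^d$ and $\Omega:=[-2R,2R+1]^d$. We regard the space $C(\Omega)$ of complex continuous functions, with the sup norm, as a real Banach space.

If all variables except $\om_0$ are frozen at arbitrary values, a field $X$ varies only on $B$. We call $x=(X-\E_{\om_0}X)|_B\in L^1(B)$ a \textbf{one-site fluctuation} of $X$.

\begin{df}
A pair of centered fields $X,Y$ with the same law and $\sigma(X)=1$ is \textbf{$K$-regular} if\\
$(a)$ $|X|_4\le K$, and every one-site fluctuation $x$ of $X$ or $Y$ exists and has $\|x\|_4\le K$,\\
$(b)$ $\rho:=\inpro{X,Y}\in[-\rho_*,1)$,\\
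$(c)$ $|X-Y|_4\le K\delta$, where $\delta:=\sigma(X-Y)=\sqrt{2-2\rho}$.
\end{df}

Condition $(c)$ lets us apply the central limit theorem to $(Y-X)/\delta$, however small $\delta$ is. For an integer $N>R$ and $h\in\mathcal H$, one layer acts by
\[ A_NX(x):=N^{-d/2}\int\theta(x-y/N)X(y)\,dy,\qquad X':=\frac{M_hA_NX-\E M_hA_NX}{s_N}, \]
where $s_N:=\sigma(M_hA_NX)$. We define $Y'$ in the same way, and primes mark the quantities belonging to $(X',Y')$. If the $\om_n$ are grouped into cubic blocks of $N^d$ variables, then $X'$ and $Y'$ are fields with the same $R$. Below, $C$ may depend on $K$, while $C_0$ does not.

\begin{lem}\label{lem:clt}
Let $N\to\infty$. Let $V^1,V^2$ be centered fields, depending on $N$, with $|V^i|_4\le K$, $\sigma(V^i)=1$ and $\inpro{V^1,V^2}\to\rho$. Let $U_N$ be boxes with integer vertices such that $U_N/N$ converges to a box $U$. Then
\[ \bigl(A_N(V^1\chi_{U_N}),\,A_N(V^2\chi_{U_N})\bigr)\longrightarrow\bigl(\theta*(W\chi_U),\,\theta*(W_\rho\chi_U)\bigr) \]
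in law in $C(\Omega)^2$, and $\limsup\|A_N(V^i\chi_{U_N})\|_4\le C_0$.
\end{lem}
\begin{proof}
For a bounded real $w$, the quantity $N^{-d/2}\int_{U_N}w(y/N)V^i(y)\,dy$ is a sum of $O(N^d)$ centered $2R$-dependent terms, each of $L^4$ norm $O(KN^{-d/2})$. Its fourth cumulant is $O(K^4N^{-d})$. If $w$ is uniformly continuous, replacing $w(y/N)$ by $w(n/N)$ on $n+Q$ changes it by $o(1)$ in $L^2$. By Riemann sums, the covariances of such quantities converge to those of the stated limit. The central limit theorem under local dependence \cite{CS} gives convergence of the finite-dimensional distributions, and the fourth moment is $3(\int_Uw^2)^2+o(1)$.

Apply the last fact to the real and imaginary parts of the derivatives of $\theta(x-\cdot)$ of order at most $d+2$, and integrate over $x$ in a ball containing $\Omega$. The fourth moment of the $H^{d+2}$ norm is then at most $C_0+o(1)$. Since $H^{d+2}$ embeds compactly in $C(\Omega)$, we get tightness and the stated bound.
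\end{proof}

Taking $U$ large removes the cutoff on $\Omega$. We also need a version with frozen variables. Let $(X,Y)$ be $K$-regular, and let $U$ be a fixed cube with integer vertices. Call $\om_n$ \textbf{free} if $n+Q\subset NU$, and freeze the other variables at arbitrary values. Put $z:=A_NX-\E_{\rm free}A_NX$. Let $U_N$ be $NU$ with a boundary layer of width $R$ removed. Then, uniformly in the frozen values,
\begin{equation}\label{eq:frozen}
\|z-A_N(X\chi_{U_N})\|_4\le CN^{-1/2}.
\end{equation}
Indeed, the difference comes from $O(N^{d-1})$ cubes near the boundary of $NU$. On each of them, $X-\E_{\rm free}X$ is a sum of at most $(2R+1)^d$ martingale differences, each of norm at most $K$ by $(a)$. The contributions of the cubes are centered and $2R$-dependent. So the fourth moment and Sobolev argument above gives the bound $CN^{-d/2}N^{(d-1)/2}$.

Next we describe the Gaussian layer. Let $Z:=\theta*W$ and $Z_\rho:=\theta*W_\rho$. Put $q_n:=\int_{n+Q}q_{I(y)}\,dy$, where $I(y)$ is the cell of $h\integer^d$ containing $y$, or $I(y)=\{y\}$ if $h=0$. In the latter case, almost surely $Z(y)\neq0$ for a.e.\ $y$. By \eqref{eq:derivative}, the function $q_n\in L^2(\real^d)$ is the gradient of $F_n^h(Z)$ with respect to $W$.

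\begin{lem}\label{lem:gauss}
The number $s:=\sigma(M_hZ)$ is bounded below by a positive constant, uniformly in $h$ and $\theta$. The function $\Theta(\rho):=\inpro{M_hZ,M_hZ_\rho}/s^2$ satisfies $\Theta(0)=0$ and $0\le\Theta(\rho)<\rho^2$ for $0<|\rho|<1$. Moreover,
\[ \mathcal E:=\sum_n\E\int q_0q_n>2s^2. \]
\end{lem}
\begin{proof}
Lemma~\ref{lem:rigid} with $z=0$ and $w\neq0$ shows that $s>0$. The lower bound is uniform because $s$ is continuous on the compact set $\mathcal H$.

Let $q:=\sum_nq_n$. For each $y$, the variable $q(y)$ is a bounded odd function of $W$. Its chaos expansion gives
\[ \int_Q\E\bigl[q(y;W)\,q(y;W_t)\bigr]dy=\sum_{k\text{ odd}}\beta_kt^k,\qquad\beta_k\ge0. \]
We use the Gaussian identity $\Cov(F(W),\til F(W_\rho))=\int_0^\rho\E\int\nabla F(W)\nabla\til F(W_t)\,dt$ for Lipschitz functionals. Summing it over $n$ and using stationarity, we get
\[ s^2\Theta(\rho)=\sum_{k\text{ odd}}\frac{\beta_k}{k+1}\rho^{k+1},\qquad s^2=\sum_{k\text{ odd}}\frac{\beta_k}{k+1},\qquad\mathcal E=\sum_{k\text{ odd}}\beta_k. \]
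If $\beta_k=0$ for all $k\ge3$, then $q(y)$ is centered Gaussian and bounded, hence zero, for a.e.\ $y$. This contradicts $s>0$. So some $\beta_k$ with $k\ge3$ is positive, and both strict inequalities follow.
\end{proof}

\subsection{Growth of the Error}

\begin{lem}\label{lem:grow}
There is $K_0$ with the following property. Let $K\ge K_0$ and $0<\eps\le\frac12$. If $N$ is large enough, depending on $K$ and $\eps$, then every layer maps $K$-regular pairs to $K$-regular pairs, and
\[ |\rho'|\le\max(\rho^2,\eps),\qquad\delta'\le C\delta. \]
\end{lem}
\begin{proof}
It suffices to verify the claims eventually along every sequence of pairs and layers in which $N\to\infty$, $\theta$ is fixed, $h$ converges, and $\rho\to\rho_\infty$. By Lemma~\ref{lem:clt}, $(A_NX,A_NY)$ converges in law to $(Z,Z_{\rho_\infty})$, with bounded fourth moments. Hence $s_N\to s$ and $\rho'\to\Theta(\rho_\infty)$. If $\rho_\infty<1$, then $|\rho_\infty|<1$ by $(b)$, and Lemma~\ref{lem:gauss} gives the bound on $\rho'$.

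Let $V:=(Y-X)/\delta$. Then $\sigma(V)=1$, $|V|_4\le K$ and $\inpro{X,V}=-\delta/2$. Suppose that $\rho_\infty=1$. Then $\delta\to0$, and $(A_NX,A_NV)$ converges in law to $(\theta*W,\theta*W')$. By \eqref{eq:derivative}, dominated convergence in $y$ and the extended continuous mapping theorem,
\[ \frac{F_n^h(A_NX+\delta A_NV)-F_n^h(A_NX)}\delta\longrightarrow W'(q_n) \]
in law, jointly for $|n|_\infty\le2R$. The quotients are bounded by $\|A_NV\|$, so their covariances converge. Therefore
\[ \frac{1-\rho'}{1-\rho}=\frac{\delta'^2}{\delta^2}\longrightarrow\frac{\mathcal E}{s^2}>2. \]
Eventually $0<\rho'\le2\rho-1\le\rho^2$. This proves the bound on $\rho'$ in all cases, and $(b)$ follows for the new pair.

By Lemma~\ref{lem:clt} and the lower bound on $s$, eventually $|X'|_4\le C_0$ and $|X'-Y'|_4\le C_0\delta$. The latter gives $\delta'\le C\delta$. By \eqref{eq:frozen} with $U=Q$, the one-site fluctuations of $X'$ and $Y'$ eventually have norm at most $C_0$ as well. Finally,
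\[ 1-\rho'\ge\min(1-\rho^2,\tfrac12)\ge(1-\rho)\min(1-\rho_*,\tfrac14), \]
so $\delta\le C_0\delta'$. Since the constants $C_0$ do not depend on $K$, conditions $(a)$ and $(c)$ hold for the new pair when $K_0$ is large.
\end{proof}

\subsection{Decay of the Remaining Dependence}

Lemma~\ref{lem:grow} brings the correlation below a constant $\eps$. To make it tend to zero at fixed $N$, we need a measure of dependence that contracts. Maxima are not smooth, but they are convex, and we build the measure on this property.

For a normed space $E$, let $\cT(E)$ be the set of convex functions $g$ on $E$ with $g(0)=0$ and
\[ |g(x)-g(x')|\le(1+\|x\|+\|x'\|)\|x-x'\|. \]
For a $K$-regular pair, we define
\[ \kappa:=\sup|\Cov_{\om_0}(g(x),\til g(y))|. \]
The supremum is over $g,\til g\in\cT(L^1(B))$ and all one-site fluctuations $x$ of $X$ and $y$ of $Y$. The frozen values for $x$ and $y$ may differ. By $(a)$, we have $\kappa\le C$.

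We pass from one site to many by Lindeberg's replacement method. Order $\integer^d$ lexicographically. Let $\om^n$ agree with $\om$ at the sites up to and including $n$, and with an independent copy $\til\om$ at the later sites. For square-integrable functions of finitely many variables, telescoping gives
\begin{equation}\label{eq:hybrid}
\Cov(F(\om),\til F(\om))=\sum_n\E\Cov_{\om_n}\bigl(F(\om),\til F(\om^n)\bigr).
\end{equation}
Let $x_n$ and $y_n$ be the fluctuations in $\om_n$ of $X(\om)$ and $Y(\om^n)$, translated to $B$. Put $c_n:=\Cov_{\om_n}(\int x_n,\int y_n)$. Then $|c_n|\le\kappa$. Applying \eqref{eq:hybrid} to each term of $\inpro{X,Y}$ and using stationarity, we get
\begin{equation}\label{eq:mean}
\E c_n=\rho,\qquad\text{and hence}\qquad|\rho|\le\kappa.
\end{equation}

\begin{lem}\label{lem:decay}
Let $K\ge K_0$. There is $C_1$ with the following property. For each $\eps>0$ there is $\eps_1\in(0,\frac12]$ such that, for all large $N$ and all $K$-regular pairs with $|\rho|\le\eps_1$,
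\[ |\rho'|\le\eps\kappa,\qquad\kappa'\le C_1|\rho|+\eps\kappa. \]
\end{lem}
\begin{proof}
We work along a sequence with $N\to\infty$, $\rho\to0$ and $\theta$ fixed. Fix a cube $U$ with integer vertices. Let $z$ be as in \eqref{eq:frozen}, and define $\til z$ from $Y$ in the same way, possibly with other frozen values. We claim that, uniformly in the frozen values and in $\Gamma,\til\Gamma\in\cT(C(\Omega))$,
\begin{equation}\label{eq:claim}
|\Cov(\Gamma(z),\til\Gamma(\til z))|\le
\begin{cases}C|\rho|+o(1)\kappa&\text{in general},\\ o(1)\kappa&\text{if $\Gamma$ is even}.\end{cases}
\end{equation}
We prove this in three steps and deduce the lemma in the fourth.

\smallskip\noindent\textbf{Step 1: Linearization at one site.}
For a free site $n$, write $z=z_n+N^{-d/2}\Psi_nx_n$, where
\[ z_n:=\E_{\om_n}z,\qquad\Psi_nx:=\int_B\theta(\cdot-(n+y)/N)\,x(y)\,dy. \]
With $v_n:=\theta(\cdot-n/N)$, we have $\|\Psi_nx-v_n\int x\|\le C\|x\|/N$. Fix $0<\tau\le1$. For $\zeta\in C(\Omega)$, define
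\[ a^\pm(\zeta):=\pm\frac{\Gamma(\zeta\pm\tau v_n)-\Gamma(\zeta)}\tau,\qquad e(\zeta):=a^+(\zeta)-a^-(\zeta)\ge0. \]
Then $|a^\pm(\zeta)|\le C(1+\|\zeta\|)$, with $C$ independent of $\tau$. Treating $\|\zeta'-\zeta\|\le1$ and $\|\zeta'-\zeta\|>1$ separately, we also get
\begin{equation}\label{eq:lip}
|a^\pm(\zeta')-a^\pm(\zeta)|\le C_\tau(1+\|\zeta\|)\|\zeta'-\zeta\|.
\end{equation}
Put $a_n:=a^+(z_n)$, and consider the convex function
\[ \gamma_n(x):=N^{d/2}\bigl(\Gamma(z_n+N^{-d/2}\Psi_nx)-\Gamma(z_n)\bigr)-a_n\int x. \]
Its derivative at $x$ in a direction $x'$ equals $\ell(\Psi_nx')-a_n\int x'$, for some subgradient $\ell$ of $\Gamma$ at $\zeta=z_n+N^{-d/2}\Psi_nx$. We have $\|\ell\|\le1+2\|\zeta\|$, and $a^-(\zeta)\le\ell(v_n)\le a^+(\zeta)$ by convexity. By \eqref{eq:lip}, the derivative is at most $r_n(1+\|x\|)\|x'\|$ in absolute value, where
\[ r_n:=e(z_n)+C_\tau N^{-1/2}(1+\|z_n\|). \]
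Thus $\gamma_n\in r_n\cT(L^1(B))$. Define $\til a_n$ and $\til r_n$ likewise from $\til\Gamma$ and $\til z(\om^n)$. The definition of $\kappa$ gives
\begin{equation}\label{eq:site}
\bigl|N^d\Cov_{\om_n}\bigl(\Gamma(z(\om)),\til\Gamma(\til z(\om^n))\bigr)-a_n\til a_nc_n\bigr|\le\kappa\bigl(r_n|\til a_n|+|a_n|\til r_n+r_n\til r_n\bigr).
\end{equation}

\smallskip\noindent\textbf{Step 2: The remainder.}
By \eqref{eq:frozen} and Lemma~\ref{lem:clt}, $z$ converges in law to $Z_U:=\theta*(W\chi_U)$, with bounded fourth moments. Also $\|z-z_n\|_4\le CN^{-d/2}$. For fixed $\tau$, the functions $e$ have a common local Lipschitz bound and a common linear growth bound. Hence $\E e(z_n)=\E e(Z_U)+o(1)$, uniformly in $n$ and $\Gamma$.

Let $g:=\mu^{-d}\chi_E$, where $E\subset U$ is a cube of side $\mu:=\tau^{1/(d+1)}$ containing $n/N$. Then $w:=\theta*g$ satisfies $\|w-v_n\|\le C\mu$, and $\int g^2=\mu^{-d}$. The Cameron--Martin formula gives
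\[ \E\bigl[\Gamma(Z_U+\tau w)+\Gamma(Z_U-\tau w)-2\Gamma(Z_U)\bigr]=2\,\E\Bigl[\Gamma(Z_U)\bigl(e^{-\tau^2\mu^{-d}/2}\cosh(\tau W(g))-1\bigr)\Bigr]. \]
The second factor on the right has $L^2$ norm $(\cosh(\tau^2\mu^{-d})-1)^{1/2}\le\tau^2\mu^{-d}$. Dividing by $\tau$ and replacing $w$ by $v_n$, we obtain
\begin{equation}\label{eq:kink}
\E e(Z_U)\le C(\tau\mu^{-d}+\mu)=2C\mu.
\end{equation}
Since $\|e(z_n)\|_4\le C$, interpolation gives $\|r_n\|_2\le C\mu^{1/3}+o(1)$, and likewise for $\til r_n$. So the right side of \eqref{eq:site} has mean at most $(C\mu^{1/3}+o(1))\kappa$.

\smallskip\noindent\textbf{Step 3: The linear term.}
Suppose that all sites within distance $2R$ of $n$ are free. Then $c_n$ depends only on $\om$ and $\til\om$ at these sites, and \eqref{eq:mean} applies. Averaging over these variables changes $z_n$ and $\til z_n$ by $O(N^{-d/2})$ in $L^4$. By \eqref{eq:lip}, the product $a_n\til a_n$ is therefore within $o(1)$ in $L^1$ of a variable independent of $c_n$. Hence
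\[ \E[a_n\til a_nc_n]=\rho\,\E[a_n\til a_n]+o(1)\kappa. \]
The other free sites form a fraction $O(1/N)$, and for them both expectations times their factors $c_n$ and $\rho$ are $O(\kappa)$. Summing \eqref{eq:site} by means of \eqref{eq:hybrid}, we get
\begin{equation}\label{eq:sum}
|\Cov(\Gamma(z),\til\Gamma(\til z))|\le C|\rho|\max_n|\E[a_n\til a_n]|+(C\mu^{1/3}+o(1))\kappa.
\end{equation}
Since $|\E[a_n\til a_n]|\le C$ and $\tau$ is arbitrary, the first case of \eqref{eq:claim} follows.

For the second case, cut $NU$ into two boxes at the first coordinate of $n$. As in \eqref{eq:frozen}, discarding a slab of width $2R+1$ around the cut costs $O(N^{-1/2})$, and it makes the two boxes independent. On the later box, $z(\om)$ and $\til z(\om^n)$ use independent variables. On the earlier box, their contributions are asymptotically independent by Lemma~\ref{lem:clt}, since $\rho\to0$. Thus, for any choice of $n=n(N)$, the pair $(z(\om),\til z(\om^n))$ converges in law to two independent copies of $Z_U$. It follows that
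\[ |\E[a_n\til a_n]|\le C|\E a^+(Z_U)|+o(1). \]
If $\Gamma$ is even, the symmetry of $Z_U$ gives $\E a^+(Z_U)=\frac12\E e(Z_U)$, which lies in $[0,C\mu]$ by \eqref{eq:kink}. We insert this in \eqref{eq:sum} and use $|\rho|\le\kappa$ to get the second case.

\smallskip\noindent\textbf{Step 4: Application to one layer.}
Take $U$ so large that $A_NX$ and $A_NY$ on $\Omega$ involve only free variables. Then $z=A_NX$, $\til z=A_NY$, and
\[ \rho'=s_N^{-2}\sum_{|n|_\infty\le2R}\Cov(F_0^h(z),F_n^h(\til z)). \]
The $F_n^h$ are even and belong to $\cT(C(\Omega))$. So $|\rho'|\le o(1)\kappa$.

Now take $U=Q$. A one-site fluctuation of $X'$ has the form $T(z)$, where
\[ T(\zeta):=s_N^{-1}\bigl(M_h(z^\circ+\zeta)-\E_{\rm free}M_h(z^\circ+z)\bigr)\big|_B,\qquad z^\circ:=\E_{\rm free}A_NX. \]
The map $T:C(\Omega)\to L^1(B)$ is pointwise convex and $C$-Lipschitz, and $\|T(0)\|\le C$. Choose $C_2$ so that the convex function
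\[ \Phi(\zeta):=\int_BT(\zeta)+C_2(1+\|\zeta\|) \]
is at least $1+2\|T(\zeta)\|$. We show that $g\circ T+\Phi^2/2$ is convex for $g\in\cT(L^1(B))$, in the spirit of \cite{Hartman}. Given $\zeta_0$, let $\ell\in L^\infty(B)$ be a subgradient of $g$ at $T(\zeta_0)$. Then $|\ell|\le\Phi(\zeta_0)$, and
\[ g(T(\zeta))+\tfrac12\Phi(\zeta)^2\ge\text{const}+\int_B(\ell+\Phi(\zeta_0))\,T(\zeta)+C_2\Phi(\zeta_0)\|\zeta\|, \]
with equality at $\zeta_0$. The right side is convex, so the left side is a supremum of convex functions. As $\Phi^2$ is convex too, $g\circ T$ is, up to an additive constant, a difference of two elements of $C\cT(C(\Omega))$. The same holds for $Y'$. The first case of \eqref{eq:claim} now gives $\kappa'\le C_1|\rho|+o(1)\kappa$.
\end{proof}

\subsection{Iteration over the Layers}\label{section:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\cC\supset[-\frac12,\frac12]^d$. The case $c=0$ is trivial once the variance is known to be positive, so let $c\ne0$. Put $p_k:=(\lam_1,\dots,\lam_k)$. Let $X_k$ and $Y_k$ be the functions
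\[ y\mapsto\til U[p_k]f(2^{-j_k}y/S),\qquad y\mapsto\til U[p_k]L_cf(2^{-j_k}y/S), \]
centered and normalized by $\sigma=1$. They have the same law. The function $\til U[p_k]f$ is constant on the cells of $S^{-1}\integer^d$, and translating $f$ by $S^{k-1}n$ translates it by $n/S$. Its mean is therefore constant in space, and the next wavelet annihilates this mean. A change of variables shows that
\[ (X_{k+1},Y_{k+1})=(X_k',Y_k'),\qquad\text{with}\quad N=N_k,\quad h=2^{j_{k+1}},\quad\theta=\psi\circ r_{k+1}^{-1}. \]

For the first layer, attach to each unit cube $n+Q$ the element $\alpha_n$ and the continuous function $(\psi_{\lam_1}*(W\chi_{n+Q}))(\cdot+n)$. Group these data into blocks of side $2^{-j_1}$. Then $X_1,Y_1$ are fields for a large fixed $R$. Their one-site fluctuations are bounded in $L^4$, because $f_0$ is bounded, the noise enters additively, and maxima are $1$-Lipschitz. Grouping does not change the correlation, so $\rho_1=\rho(c)$. By Lemma~\ref{lem:first}, the pair $(X_1,Y_1)$ is $K$-regular for some $K\ge K_0$ independent of $c$.

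Apply Lemma~\ref{lem:decay} with $\eps=1/(4C_1+2)$, and then Lemma~\ref{lem:grow} with the resulting $\eps_1$. Take $N_0$ large enough for both. By induction, all pairs $(X_k,Y_k)$ are well defined and $K$-regular, and
\begin{equation}\label{eq:rho}
|\rho_k|\le\max\bigl(\exp(-b\,2^{k-1}|c|^2),\,\eps_1\bigr),\qquad1-\rho_k\le C^k|c|^2.
\end{equation}
So $|\rho_k|\le\eps_1$ for all $k\ge m_0$, where $2^{m_0}\le C/|c|^2$. For such $k$, Lemma~\ref{lem:decay} gives
\[ 2C_1|\rho_{k+1}|+\kappa_{k+1}\le\tfrac12\bigl(2C_1|\rho_k|+\kappa_k\bigr). \]
Put $t:=2^m|c|^2$. Since $\kappa_k\le C$ for all $k$, we conclude that $\kappa_m\le C/(1+t)$.

The centered output at $2^Jx$ is a positive multiple of $A_NX_m(x)$, with $N=N_m$ and $\theta=\phi$. Apply Lemma~\ref{lem:clt} to $X_m$ and to $(Y_m-X_m)/\delta_m$, using stationarity to reduce to $x\in Q$. As $N_0\to\infty$, uniformly in all other parameters,
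\begin{equation}\label{eq:output}
\Var A_NX_m(x)=(1+o(1))\int\phi^2,\qquad1-\E[O_0(x)O_c(x)]=(1+o(1))(1-\rho_m).
\end{equation}
We enlarge $N_0$ so that both terms $o(1)$ are at most $(1-\rho_*)/4$ in absolute value. In particular, the variance is positive.

For $(b)$, the vectors $\mathbf O_0$ and $\mathbf O_c$ depend on at most $C_lN^d$ of the variables of layer $m$. As a function of one fluctuation $x_n$, we have $g_1(\mathbf O_0)=g_1(\mathbf o+N^{-d/2}\ell x_n)$, where $\mathbf o\in\real^l$ and $\ell:L^1(B)\to\real^l$ is linear with norm at most $C_l$. The function
\[ x\mapsto N^{d/2}\bigl(g_1(\mathbf o+N^{-d/2}\ell x)-g_1(\mathbf o)\bigr) \]
becomes convex when $l|\ell x|^2$ is added. So it is a difference of two elements of $C_l\cT(L^1(B))$, and the same holds for $g_2$. Each term of \eqref{eq:hybrid} is then at most $C_lN^{-d}\kappa_m$ in absolute value, which proves $(b)$.

For $(a)$, let $\varrho:=\E[O_0(x)O_c(x)]$. By $(b)$ with $l=1$, we have $|\varrho|\le C/t$. By \eqref{eq:rho}, \eqref{eq:output} and $\rho_m\ge-\rho_*$,
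\[ -\frac{1+\rho_*}2\le\varrho\le1-b\min(1,t),\qquad1-\varrho\le C^m|c|^2. \]
We use $|\varrho|\le C/t$ for $t\ge2C$ and the two-sided bound for $t\le2C$. After decreasing $b$, we get $|\varrho|\le1/(1+bt)$.
\end{proof}

\section{Conclusions}
We studied the scattering-maxp network with a fixed pooling grid. We proved that max-pooling makes an aliasing error for every smooth compactly supported wavelet, and that layers at separated scales amplify this error until a texture and its translate give independent outputs. Along such paths, depth removes translation invariance, and the deep outputs lose their correlation with all translation-stable labels. The constant $N_0$ comes from a compactness argument and is not explicit. We have not treated paths with small scale ratios, which include most paths when $S=2$, and our results do not describe the accuracy of the shallow networks tested in \cite{KH}.

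\end{document}
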